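\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\title{Short Proofs for Maximum-of-Norm Load Balancing and $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\ball}{\mathsf{Ball}}
\newcommand{\topq}{\mathrm{Top}^{(q)}_\ell}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
In a maximum-of-norm problem, each machine or client pays a symmetric monotone norm $f$ of the costs assigned to it, and the largest payment is to be minimized. Deng (2020) gave approximation algorithms for unrelated-machine load balancing and for $k$-center under this objective, and for a fair version of each. The factors are constant for $\topq$ norms and logarithmic for maxima of ordered norms.

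We give a short common proof of these four theorems, with factors that are at least as good. Each problem is relaxed to a polynomial-size linear program whose only unknown parameter is the target value. Load balancing is rounded by bipartite matching, and $k$-center by one greedy loop and one random shift. Fairness is a single constraint per machine or client, which the rounding preserves. The logarithmic bounds hold for every symmetric monotone norm whose values on $0/1$ vectors are given.
\end{abstract}

\section{Introduction}

A schedule gives each machine a list of job sizes, and a fault-tolerant clustering gives each client a list of distances. Makespan minimization charges a machine the sum of its list, while fault-tolerant $k$-center charges a client the largest entry. Deng~\cite{deng} proposed charging an arbitrary \emph{symmetric monotone norm} $f$ instead, that is, a norm that is invariant under permutations of the coordinates and satisfies $f(v)\le f(v')$ for $0\le v\le v'$. Two families were treated there. The $\topq$ norm is the $L_q$ norm of the $\ell$ largest entries. A \emph{maximum ordered norm} has the form $\max_{w\in\mathcal W}w^Tv^{\downarrow}$, where $\mathcal W$ is a given list of non-negative non-increasing vectors and $v^\downarrow$ is $v$ in non-increasing order.

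The purpose of this paper is to simplify the proofs of the main results of~\cite{deng}. We first recall the problems. Short vectors are padded with zeros before $f$ is applied.

\begin{definition}(\textsf{Max-Norm Makespan})
The input consists of jobs $\calJ$, machines $[M]$, sizes $p(i,j)\ge0$ and a symmetric monotone norm $f$ on $\R^{|\calJ|}$. An assignment $\sigma:\calJ\to[M]$ costs $\max_{i}f\big((p(i,j))_{j\in\sigma^{-1}(i)}\big)$. We seek a cheapest assignment.
\end{definition}

\begin{definition}(\textsf{Max-Norm $k$Center})
The input consists of clients $\calC$ and facilities $\calF$ in a metric $d$, non-negative integers $m$ and $l_j\le r_j$ for $j\in\calC$, an integer $k\ge1$ and a symmetric monotone norm $f$ on $\R^k$. A solution opens a set $S\subseteq\calF$ with $|S|\le k$ and chooses sets $S_j\subseteq S$ with $l_j\le|S_j|\le r_j$ and $\sum_j|S_j|\ge m$. It costs $\max_j f\big((d(i,j))_{i\in S_j}\big)$. We seek a cheapest solution.
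\end{definition}

\begin{definition}(Fair versions)
Here the output is a distribution over solutions, and its cost is the largest cost in its support. In \textsf{Fair Max-Norm Makespan}, we are given $e_i\ge0$ and require $\E|\sigma^{-1}(i)|\le e_i$ for every machine $i$. In \textsf{Fair Max-Norm $k$Center}, we have $m=0$, are given $e_j\in[l_j,r_j]$, and require $\E|S_j|\ge e_j$ for every client $j$.
\end{definition}

\subsection{Our Results}

Instances are assumed to be feasible and to have rational data, including $q\ge1$. (The $L_\infty$ norm is the case $\ell=q=1$.) Let $\one_t$ denote the vector of $t$ ones, and let $\epsilon\in(0,1)$. All our algorithms are deterministic and run in time polynomial in the input length and $\log(1/\epsilon)$. For the fair problems, they list the output distribution explicitly.

\begin{theorem}\label{thm:load}
\textsf{Max-Norm Makespan} and \textsf{Fair Max-Norm Makespan} can be approximated in polynomial time within a factor of
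\begin{enumerate}
\item $(1+\epsilon)(3-2/\ell)^{1/q}$, if $f$ is the $\topq$ norm;
\item $(1+\epsilon)(2+\log_2|\calJ|)$, if $f$ is any symmetric monotone norm and the values $f(\one_t)$ are given.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:center}
\textsf{Max-Norm $k$Center} and \textsf{Fair Max-Norm $k$Center} can be approximated in polynomial time within a factor of
\begin{enumerate}
\item $3(1+\epsilon)(4-3/\ell)^{1/q}$, if $f$ is the $\topq$ norm;
\item $3(1+\epsilon)(3+\log_2k)$, if $f$ is any symmetric monotone norm and the values $f(\one_t)$ are given.
\end{enumerate}
\end{theorem}

A maximum ordered norm has $f(\one_t)=\max_{w\in\mathcal W}(w_1+\dots+w_t)$, which is read off from the input. After rescaling $\epsilon$, we therefore recover both parts of each of Theorems 5--8 in~\cite{deng}. The factors there are $4^{1/q}+\epsilon$ and $O(\log n)$ for load balancing, and $3\cdot4^{1/q}+\epsilon$ and $O(\log n)$ for $k$-center, on instances of size $n$. We do not treat the matroid and knapsack variants from the appendix of that paper.

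\subsection{Outline of Techniques and Contributions}

We remove three components of the original proofs. The only results we use without proof are polynomial-time linear programming and the Birkhoff--von Neumann decomposition.

\paragraph{Guessing and sparsification.}
The relaxations in~\cite{deng} use thresholds guessed from an optimal solution. For maximum ordered norms, this involves sparsifying the weights, enumerating sequences of thresholds, and expanding each ordered norm into $\mathrm{Top}_\ell$ norms. We compute the thresholds from the target value $B$ instead: if $f(v)\le B$, then the $t$-th largest entry of $v$ is at most $B/f(\one_t)$. All the reasoning about norms then fits in Lemma~\ref{lem:norm}, and a rounding algorithm only has to count the entries above each threshold.

\paragraph{Round-and-cut.}
Guessed thresholds can differ between the solutions in the support of an optimal distribution. Fairness is handled in~\cite{deng} by an exponential-size LP, its dual and an approximate separation oracle, following~\cite{anegg}. Our thresholds depend only on $f$ and $B$, so one polytope contains all solutions of cost at most $B$, and hence their averages. The fair and ordinary problems thus have the same proof.

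\paragraph{Bundles.}
The clustering algorithm in~\cite{deng} splits facilities into copies, builds full and partial bundles with a queue for each client, and solves a second LP over two laminar families. We repeatedly move up to one unit of mass from a ball onto one of its facilities. That facility gives up all of its own remaining mass in the process and is never chosen again. No copies, queues or second LP are needed.

\subsection{Other Related Work}

The closest later work is by Deng, Li and Rabani~\cite{dlr}, on load balancing without fairness. They give an LP-based $(3+\epsilon)$-approximation for $\mathrm{Top}_\ell$ norms, so the constant $3$ in Theorem~\ref{thm:load} is theirs, and we claim no novelty for that case. They also give a randomized $O(\log n)$-approximation that allows general norms both within and across machines. For this more general problem they use a configuration LP, separated approximately through a PTAS. Ayyadevara, Bansal and Prabhu~\cite{abp} show that \textsf{Max-Norm Makespan} with general norms is $\Omega(\log^\delta n)$-hard to approximate for some $\delta>0$, unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$.

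Several of our ingredients are borrowed. Bounding a $\mathrm{Top}_\ell$ norm by the excess over a threshold is standard~\cite{ot,cs}. So is cutting a sorted vector into blocks of doubling length, which underlies logarithmic approximations of symmetric norms by simpler ones~\cite{cs,prs}. The relation between norms and cardinality budgets is developed in~\cite{clrz}. Our rounding for load balancing is that of Shmoys and Tardos~\cite{st}, which is also used in~\cite{deng}.

Our greedy loop merges two known selection rules, which appear as separate phases in~\cite{deng}. Taking a tightest unit of mass first comes from the bundling of Yan and Chrobak~\cite{yc} and Hajiaghayi et al.~\cite{hhlls}. The version with one global vector of remaining mass is close to Fair Greedy Capture of Ebadian and Micha~\cite{em}, which builds on~\cite{cflm}. Taking the heaviest fractional cluster first is the filtering rule for $k$-center with outliers~\cite{cgk,hpst}. Harris et al.~\cite{hpst} also express fairness through the marginals of a compact LP, as we do. The random shift is Madow's systematic sampling~\cite{madow}.

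\section{Preliminaries}\label{sec:prelim}

From now on $n$ is the dimension of $f$, so $n=|\calJ|$ for load balancing and $n=k$ for clustering. We may assume $k\le|\calF|$ and $\ell\le n$. Scale $f$ so that $f(\one_1)=1$. Then $\|v\|_\infty\le f(v)\le\|v\|_1$ for all $v\ge0$. We write $\alpha^+=\max\{\alpha,0\}$ and $x(A)=\sum_{a\in A}x_a$.

Consider one machine or client, choosing from a finite set $E$ of items with costs $c\in\R^E_{\ge0}$. For $x\in[0,1]^E$, let
\[x(c>\theta):=\sum_{a:\,c_a>\theta}x_a\]
be the mass on items of cost above $\theta$. Given a target $B\ge0$, put
\[b_t:=B/f(\one_t),\qquad t=1,\dots,n,\]
so that $B=b_1\ge\dots\ge b_n$. We define a polytope $\calP(c,B)$ and numbers $\gamma_s$ in two cases, which match the two parts of our theorems. In both cases, $\calP(c,B)$ consists of the $x\in[0,1]^E$ that satisfy $x(c>B)=0$ and the constraints below.

\medskip\noindent\emph{Case 1: $\topq$ norms.} With $T:=b_\ell=B/\ell^{1/q}$, we require
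\begin{equation}\label{eq:top}
\sum_{a\in E}x_a\,(c_a^q-T^q)^+\le B^q-T^q,
\end{equation}
and we set $\gamma_s:=\big(1+(s+1)(1-1/\ell)\big)^{1/q}$.

\medskip\noindent\emph{Case 2: general norms.} We require
\begin{equation}\label{eq:gen}
x(c>b_t)\le t-1\qquad\text{for }t=1,\dots,n,
\end{equation}
and we set $\gamma_s:=s+1+\log_2n$.

\begin{lemma}\label{lem:norm}
The following hold in both cases.
\begin{enumerate}
\item[(a)] If $A\subseteq E$, $|A|\le n$ and $f\big((c_a)_{a\in A}\big)\le B$, then the indicator vector of $A$ lies in $\calP(c,B)$.
\item[(b)] Let $x\in\calP(c,B)$, $v\in[0,B]^n$ and $s\in\{1,2\}$. Suppose that for every $\theta\in[0,B]$, at most $x(c>\theta)+s$ entries of $v$ exceed $\theta$. Then $f(v)\le\gamma_sB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $t$ items of $A$ had cost above $b_t$, the norm would exceed $b_tf(\one_t)=B$. This proves~\eqref{eq:gen}, and $t=1$ shows that no item of $A$ has cost above $B$. In Case 1, taking $t=\ell$ shows that fewer than $\ell$ items of $A$ have cost above $T$, so the $q$-th powers of their costs sum to at most $B^q$. The left side of~\eqref{eq:top} is thus at most $B^q-T^q$ if there is such an item, and is zero otherwise.

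(b) In Case 1, multiply the hypothesis by $q\theta^{q-1}$ and integrate over $\theta\in[T,B]$. Together with~\eqref{eq:top}, this gives
\[\sum_t(v_t^q-T^q)^+\le\sum_{a}x_a(c_a^q-T^q)^++s(B^q-T^q)\le(s+1)(B^q-T^q).\]
Since $\ell T^q=B^q$, we get $f(v)^q\le\ell T^q+\sum_t(v_t^q-T^q)^+\le\gamma_s^qB^q$.

In Case 2, sort $v$ in non-increasing order. By~\eqref{eq:gen}, at most $t-1+s$ entries exceed $b_t$, so $v_{s+t}\le b_t$ whenever $s+t\le n$. The first $s$ entries have norm at most $sB$. Cut the others into blocks $(v_{s+t},\dots,v_{s+2t-1})$ for $t=1,2,4,\dots$, stopping at position $n$. There are at most $1+\log_2n$ blocks, and the block with index $t$ has norm at most $b_tf(\one_t)=B$. The triangle inequality finishes the proof.
\end{proof}

\paragraph{Choosing $B$.}
Each LP below is feasible for every $B\ge\opt$. This suffices to find a feasible $B\le(1+\epsilon)\opt$. If $B=0$ is feasible, we take it. Otherwise $\opt\in[c_{\min},nc_{\max}]$, where $c_{\min}$ and $c_{\max}$ are the smallest and largest positive sizes or distances. Bisect this interval, replacing the upper end by the midpoint if the LP is feasible there, and the lower end if not. The upper end stays feasible and the lower end stays at most $\opt$. Return the upper end once the length is at most $\epsilon c_{\min}$.

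\begin{remark*}
The $q$-th powers need not be computed exactly. For $B=0$, constraint~\eqref{eq:top} is redundant. For $B>0$, divide it by $B^q$ and round the coefficient of each item with $c_a\le B$ down to a rational, with error at most $\epsilon/|E|$. Part (a) of the lemma still holds, and $\gamma_s^q$ in part (b) grows by at most $\epsilon$. Rescaling $\epsilon$ absorbs this loss.
\end{remark*}

We use the Birkhoff--von Neumann theorem in the following form (see, e.g.,~\cite{schrijver}).

\begin{fact}\label{fact:bvn}
Suppose a bipartite graph has non-negative rational edge weights that sum to at most $1$ at every vertex. In polynomial time, one can list a distribution over matchings in which every edge appears with probability equal to its weight.
\end{fact}

\section{Maximum-of-Norm Load Balancing}

It is enough to solve the fair problem. For the ordinary one, set every $e_i=|\calJ|$ and return any assignment in the support. Write $x_i=(x_{ij})_{j\in\calJ}$ and $p_i=(p(i,j))_{j\in\calJ}$. The relaxation is
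\begin{equation}\tag{LB($B$)}\label{lp:load}
\sum_{i}x_{ij}=1\quad\forall j,\qquad\sum_{j}x_{ij}\le e_i\quad\forall i,\qquad x_i\in\calP(p_i,B)\quad\forall i.
\end{equation}

\begin{claim}
\ref{lp:load} is feasible for every $B\ge\opt$.
\end{claim}
\begin{proof}
Let $x_{ij}=\Pr[\sigma(j)=i]$ under an optimal distribution. By Lemma~\ref{lem:norm}(a), $x_i$ is an average of points of the convex set $\calP(p_i,B)$. The other constraints are immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Take a solution $x$ of \ref{lp:load} with $B\le(1+\epsilon)\opt$. For each machine $i$, lay the jobs end to end from $0$, \emph{largest size first}, with job $j$ occupying a half-open interval of length $x_{ij}$. Call $[t-1,t)$ the $t$-th \emph{slot} of $i$, for $t=1,\dots,n$. Join each job to each slot by an edge whose weight is the length of their overlap. The weights sum to exactly $1$ at each job and to at most $1$ at each slot. Fact~\ref{fact:bvn} gives a random matching that always covers all jobs and uses only edges of positive weight.

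Let $\sigma(j)$ be the machine whose slot is matched to $j$. Then $\Pr[\sigma(j)=i]=x_{ij}$. In particular $\E|\sigma^{-1}(i)|\le e_i$, and no machine receives a job of size above $B$.

On machine $i$, the jobs of size above $\theta$ occupy $[0,x_i(p_i>\theta))$, which meets $\lceil x_i(p_i>\theta)\rceil$ slots. So $i$ always receives at most $x_i(p_i>\theta)+1$ of these jobs. By Lemma~\ref{lem:norm}(b), every outcome costs at most $\gamma_1B$. Finally, $\gamma_1$ equals $(3-2/\ell)^{1/q}$ in Case 1 and $2+\log_2|\calJ|$ in Case 2.
\end{proof}

\begin{remark*}
Without fairness, the logarithmic bound needs no LP. Give every machine $n$ slots, and let slot $t$ of machine $i$ accept the jobs with $p(i,j)\le b_t$. If $B\ge\opt$, some matching covers all jobs: take an optimal assignment and put the $t$-th largest job of each machine in its slot $t$. Conversely, any matching that covers all jobs costs at most $(1+\log_2n)B$, because the jobs in slots $t,\dots,2t-1$ of a machine have norm at most $b_tf(\one_t)=B$.
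\end{remark*}

\section{Maximum-of-Norm $k$Center}

We treat the two versions together, taking $e_j=l_j$ in the ordinary problem and $m=0$ in the fair one. Write $x_j=(x_{ij})_{i\in\calF}$, $d_j=(d(i,j))_{i\in\calF}$ and $u_j=\sum_ix_{ij}$. The relaxation is
\begin{equation}\tag{Cl($B$)}\label{lp:center}
\begin{gathered}
y(\calF)\le k,\qquad\sum_ju_j\ge m,\qquad0\le x_{ij}\le y_i\le1\quad\forall i,j,\\
e_j\le u_j\le r_j\quad\forall j,\qquad x_j\in\calP(d_j,B)\quad\forall j.
\end{gathered}
\end{equation}

\begin{claim}
\ref{lp:center} is feasible for every $B\ge\opt$.
\end{claim}
\begin{proof}
Let $y_i=\Pr[i\in S]$ and $x_{ij}=\Pr[i\in S_j]$ under an optimal distribution, which is a single solution in the ordinary problem. Lemma~\ref{lem:norm}(a) and convexity give $x_j\in\calP(d_j,B)$. The other constraints follow by taking expectations.
\end{proof}

Fix a solution $(x,y)$ with $B\le(1+\epsilon)\opt$. A \emph{ball} is a set $\ball(j,\rho)=\{i\in\calF:d(i,j)\le\rho\}$ with a specified center $j\in\calC$ and radius $\rho\in[0,B]$. The following procedure concentrates the mass of $y$.

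\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Algorithm 1.} Set $w\leftarrow y$ and $z\leftarrow0$. While some ball has positive $w$-mass, do one round:
\begin{enumerate}
\item Among the balls $D$ that maximize $\mu=\min\{1,w(D)\}$, choose one of smallest radius.
\item Choose any $i\in D$ with $w_i>0$, and set $z_i\leftarrow\mu$.
\item Remove a total mass of $\mu$ from $w$ inside $D$, taking all of $w_i$ first and then drawing on the other facilities of $D$ in turn.
\end{enumerate}
\end{minipage}}
\end{center}

In Step 1, only radii equal to a client--facility distance need to be examined. Step 3 is possible because $w_i\le\mu\le w(D)$. It leaves $w_i=0$, so different rounds choose different facilities and there are at most $|\calF|$ rounds. At the end, $z\in[0,1]^\calF$ and $z(\calF)\le y(\calF)\le k$.

\begin{lemma}\label{lem:greedy}
Let $j\in\calC$ and $\rho\in[0,B]$. Suppose $y(\ball(j,\rho))\ge t-1+\phi$, where $t\ge1$ is an integer and $0<\phi\le1$. Then there are $t$ distinct facilities $i$ with $z_i\ge\phi$ and $d(i,j)\le3B$. If $\phi=1$, they can be chosen with $d(i,j)\le3\rho$.
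\end{lemma}
\begin{proof}
Let $D_0=\ball(j,\rho)$. A round removes at most one unit of mass, and $w(D_0)=0$ at the end. Hence at least $t$ rounds remove mass from $D_0$, and each of the first $t$ of them starts with $w(D_0)\ge\phi$.

Consider one of these $t$ rounds. Say it chooses the ball $D$, of radius $\rho'\le B$, and the facility $i\in D$. Since $D_0$ was a candidate in Step 1, we have $z_i\ge\phi$. Since $D$ meets $D_0$, we have $d(i,j)\le\rho+2\rho'\le3B$. If $\phi=1$, then $D_0$ was itself a maximizer, so $\rho'\le\rho$ and $d(i,j)\le3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
\emph{Opening facilities.} Lay half-open intervals of lengths $z_i$ end to end from $0$. They fit in $[0,k)$. Draw $\xi$ uniformly from $[0,1)$, and let $S$ consist of the facilities whose intervals contain one of the points $\xi,\xi+1,\dots,\xi+k-1$. Then $|S|\le k$ and $\Pr[i\in S]=z_i$. The facilities in $Z:=\{i:z_i=1\}$ are always open.

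\emph{Connecting clients.} Fix a client $j$, and let $h=\lfloor u_j\rfloor$ and $X(\theta)=x_j(d_j>\theta)$. Recall that $X(B)=0$. For every $\theta\in[0,B]$, the constraints $x_{ij}\le y_i$ give
\begin{equation}\label{eq:mass}
y(\ball(j,\theta))\ge u_j-X(\theta)\ge h-\lceil X(\theta)\rceil.
\end{equation}
By Lemma~\ref{lem:greedy} with $\phi=1$, at least $h-\lceil X(\theta)\rceil$ members of $Z$ are within distance $3\theta$ of $j$. (This is trivial if the number is not positive.) Taking $\theta=B$ shows that $|Z|\ge h$. Let $A_j$ consist of the $h$ members of $Z$ nearest to $j$. Then
\begin{equation}\label{eq:tail}
|\{i\in A_j:d(i,j)>3\theta\}|\le\lceil X(\theta)\rceil\qquad\text{for all }\theta\in[0,B].
\end{equation}
If $u_j=h$, let $S_j=A_j$. Otherwise apply Lemma~\ref{lem:greedy} with $\rho=B$, $t=h+1$ and $\phi=u_j-h$, as the first inequality in~\eqref{eq:mass} allows. One of the $h+1$ facilities it provides, say $i_j$, lies outside $A_j$. It satisfies $z_{i_j}\ge u_j-h$ and $d(i_j,j)\le3B$. Let $S_j=A_j\cup(\{i_j\}\cap S)$. In either case, as $l_j$ and $r_j$ are integers,
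\[l_j\le\lfloor u_j\rfloor\le|S_j|\le\lceil u_j\rceil\le r_j\qquad\text{and}\qquad\E|S_j|\ge u_j\ge e_j.\]

\emph{Cost.} Let $v=(d(i,j)/3)_{i\in S_j}$, which has at most $|S|\le k$ entries. They lie in $[0,B]$, by~\eqref{eq:tail} at $\theta=B$ and the choice of $i_j$. For every $\theta\in[0,B]$, at most $\lceil X(\theta)\rceil+1\le X(\theta)+2$ of them exceed $\theta$, again by~\eqref{eq:tail}. Lemma~\ref{lem:norm}(b) gives $f(v)\le\gamma_2B$, so every outcome costs at most $3\gamma_2B$. Here $\gamma_2$ equals $(4-3/\ell)^{1/q}$ in Case 1 and $3+\log_2k$ in Case 2.

\emph{Output.} The sets $S_j$ are determined by $S$, and $S$ changes only when $\xi$ passes the fractional part of an interval endpoint. So there are at most $|\calF|+1$ outcomes, and we can list them with their probabilities. For the fair problem, return this list. For the ordinary problem, we have $\E\sum_j|S_j|\ge\sum_ju_j\ge m$. Some outcome in the list therefore makes at least $m$ connections, and we return it.
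\end{proof}

\end{document}
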